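# Well-Set Quasi-Convex Minimization on All Closed Convex Sets Characterizes Locally Uniformly Rotund Renormability

Claude

*Autonomous unpublished manuscript*

We prove that a Banach space has an equivalent locally uniformly rotund norm if and only if it carries a quasi-convex continuous inf-bounded function whose minimization over every nonempty closed convex set is well-set. In such a space, every quasi-convex continuous inf-bounded function that is bounded below is a uniform limit of functions of this kind. We also characterize the spaces in which some quasi-convex continuous inf-bounded function merely has a minimizer on every nonempty closed convex set. For any one such function, slice continuity of the optimal value on all these sets is equivalent to reflexivity.

*2020 Mathematics Subject Classification:* 46B03, 46B20, 49K40, 54B20

## 1. Introduction

Let $X$ be a real Banach space, $A\subseteq X$ a nonempty closed convex set and $f:X\to\mathbb R$. We write $(f,A)$ for the problem of minimizing $f$ over $A$, and $v(f,A)$ for its value. Two basic questions are whether the value is stable when $A$ moves, and whether solutions exist and are approached by minimizing sequences.

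Chakrabarty and Shunmugaraj [3] showed that passing from convex to quasi-convex objectives changes the answer to the first question. For convex continuous inf-bounded $f$, the value is Attouch-Wets continuous in every space. It is continuous for all quasi-convex continuous inf-bounded $f$ only in reflexive spaces. Here we determine what the same passage does to the second question.

For convex objectives the answer is reflexivity. By James' theorem [13], a single convex continuous inf-bounded function with a minimizer on every nonempty closed convex set makes $X$ reflexive. The extensions of that theorem to functions all of whose linear perturbations attain their infima [15, 16, 18] also end in weak compactness. At the other extreme, the lower semicontinuous quasi-convex function $\lceil\|x\|\rceil$ has minimizers on all nonempty sets in every space. For continuous quasi-convex objectives the dividing line turns out to be a different classical property.

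Our main result, Theorem 4.2, states that $X$ has an equivalent locally uniformly rotund (LUR) norm if and only if some quasi-convex continuous inf-bounded $f$ makes $(f,A)$ well-set for every nonempty closed convex $A$. In that case every quasi-convex continuous inf-bounded function that is bounded below can be uniformly approximated by such functions. This is a variational principle with an unusual order of quantifiers. In the principles of Ekeland [8] and Deville, Godefroy and Zizler [6] the perturbation is chosen after the constraint set. Here one perturbation, which preserves quasi-convexity and continuity, serves all the constraint sets. The result applies to every separable Banach space.

Theorem 4.3 gives the corresponding characterization for existence of minimizers alone. Its condition fails in spaces containing $\ell_\infty$. It is equivalent to LUR renormability for spaces with a Kadec-Klee norm and for $\sigma$-Dedekind complete Banach lattices. We do not know whether the two conditions are equivalent in general.

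The approximating functions are constructed in Section 3, and the characterizations are proved in Section 4. Section 5 returns to the value function. In LUR renormable spaces the approximating problems are stable whenever their value lies outside a fixed countable set, and the exceptional values can be removed only in reflexive spaces.

## 2. Notations and Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space with closed unit ball $B_X$ and dual $X^*$. We write $CC(X)$ for the class of nonempty closed convex subsets of $X$, and $CCB(X)$ for the bounded ones. A *body* is a member of $CCB(X)$ with nonempty interior. Put $d(A,C)=\inf\{\|a-c\|:a\in A,\ c\in C\}$.

A net $(A_i)$ in $CC(X)$ converges to $A$ in the *slice topology* if $d(A_i,C)\to d(A,C)$ for all $C\in CCB(X)$. It converges in the stronger *Attouch-Wets topology* if $d(\cdot,A_i)\to d(\cdot,A)$ uniformly on bounded sets. See [2] for both.

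The function $f$ is *quasi-convex* (resp. *inf-bounded*) if all the sets $\operatorname{lev}(f,t)=\{x:f(x)\le t\}$ are convex (resp. bounded). We denote by $Q(X)$ the class of quasi-convex continuous inf-bounded functions $f:X\to\mathbb R$ that are bounded below. The last requirement is automatic when $(f,X)$ has a solution.

Let $S(f,A)$ be the set of minimizers of $f$ over $A$. The problem $(f,A)$ is *well-set* [1, 19] if $S(f,A)\neq\emptyset$ and $d(x_k,S(f,A))\to0$ whenever $x_k\in A$ and $f(x_k)\to v(f,A)$. This is Tikhonov well-posedness [7] without the requirement of uniqueness. We call $f$

- *universally solvable* if $S(f,A)\ne\emptyset$ for every $A\in CC(X)$;
- *universally well-set* if $(f,A)$ is well-set for every $A\in CC(X)$.

A norm is *LUR* if $\|x\|=1$, $y_k\in B_X$ and $\|x+y_k\|\to2$ imply $y_k\to x$. It is *Kadec-Klee* if $y_k\to y$ weakly and $\|y_k\|\to\|y\|$ imply $y_k\to y$ in norm. Separable spaces, and more generally weakly compactly generated spaces, have equivalent LUR norms [6].

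A *gauge* is a sublinear function $p$ with $a\|\cdot\|\le p\le b\|\cdot\|$ for some $a,b>0$. Gauges are the Minkowski functionals of the bounded convex neighbourhoods of $0$. We put $B_p=\{p\le1\}$, and write $p<q$ if $p(x)<q(x)$ for all $x\ne0$. A gauge is *rotund* if $p(y+z)<p(y)+p(z)$ unless $y$ and $z$ lie on a common ray from $0$.

We use two forms of the Hahn-Banach theorem without further mention. If $x^*\le s_1+s_2$ with $s_1,s_2$ continuous and sublinear, then $x^*=x_1^*+x_2^*$ with $x_i^*\le s_i$. If a gauge $p$ satisfies $p\ge1$ on a nonempty convex set $A$, then some $x^*\le p$ satisfies $x^*\ge1$ on $A$.

The following theorem is due to Troyanski [21]; see also [10].

**Theorem 2.1.** *Suppose that for every $x$ with $\|x\|=1$ and every $\varepsilon>0$ there is an open half-space $H\ni x$ such that $H\cap B_X$ is covered by finitely many sets of diameter at most $\varepsilon$. Then $X$ has an equivalent LUR norm.*

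We also need a classical test for weak compactness, whose proof we recall.

**Lemma 2.2.** *Let $(a_n)$ be a bounded sequence such that $\bigcap_N\overline{\operatorname{conv}}\{b_n:n\ge N\}\ne\emptyset$ for each of its subsequences $(b_n)$. Then $(a_n)$ has a weakly convergent subsequence.*

**Proof.** Let $(b_n)$ be a subsequence, let $x$ lie in the corresponding intersection, and let $(x_m^*)\subseteq B_{X^*}$ have the weak* cluster point $x^*$. If the two iterated limits of $x_m^*(b_n)$ exist, then both equal $x^*(x)$. Now apply Grothendieck's double limit criterion [11] and the Eberlein-Šmulian theorem. □

## 3. Construction of the Objective Function

In this section $\tau$ stands for either the weak or the norm topology.

**Definition 3.1.** Let $p$ be a gauge. A functional $x^*\le p$ is *$\tau$-compact for $p$* if every bounded sequence $(y_k)$ with $p(y_k)-x^*(y_k)\to0$ has a $\tau$-convergent subsequence. A *$\tau$-scale* for $p$ is a sequence of gauges $p_1\le p_2\le\cdots$, with $p_n<p$ for all $n$, such that every $x^*\le p$ either satisfies $x^*\le p_n$ for some $n$ or is $\tau$-compact for $p$.

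We record three immediate facts.

(S1) By homogeneity, $x^*\le p$ is $\tau$-compact for $p$ if and only if every sequence $(y_k)$ in $B_p$ with $x^*(y_k)\to1$ has a $\tau$-convergent subsequence.

(S2) If $p$ has a $\tau$-scale, $x^*\le p$ and $x^*(x)=p(x)$ for some $x\neq0$, then $x^*$ is $\tau$-compact for $p$.

(S3) If $(p_n)$ is a $\tau$-scale for $p$ and $w_1\le w_2\le\cdots$ are gauges with $w_n<p$, then $(\max\{p_n,w_n\})$ is also a $\tau$-scale for $p$.

**Lemma 3.2.** *Let $(p_n)$ be a $\tau$-scale for $p$, let $\lambda>0$, and let $s\ge0$ be continuous and sublinear. Then $(\lambda p_n+s)$ is a $\tau$-scale for $\lambda p+s$. If $s$ is an equivalent Kadec-Klee norm, it is a norm scale.*

**Proof.** Let $x^*\le\lambda p+s$, and write $x^*=\lambda y^*+z^*$ with $y^*\le p$ and $z^*\le s$. If $y^*\le p_n$ for some $n$, then $x^*\le\lambda p_n+s$.

Otherwise $y^*$ is $\tau$-compact for $p$. Let $(y_k)$ be bounded with $(\lambda p+s-x^*)(y_k)\to0$. Both nonnegative sequences $(p-y^*)(y_k)$ and $(s-z^*)(y_k)$ tend to $0$, so a subsequence of $(y_k)$ is $\tau$-convergent to some $y$. Along it,
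$$\lim s(y_k)=z^*(y)\le s(y)\le\liminf s(y_k).$$
Thus the convergence is in norm when $s$ is a Kadec-Klee norm. □

In particular, if some gauge $p$ has a $\tau$-scale, then so does the equivalent norm $x\mapsto p(x)+p(-x)$.

**Lemma 3.3.** *Every LUR norm has a norm scale. Conversely, if some gauge has a norm scale, then $X$ has an equivalent LUR norm.*

**Proof.** Let $\|\cdot\|$ be LUR, and put $T(x^*,\delta)=\{y\in B_X:x^*(y)>1-\delta\}$. Let $F_n$ be the set of $x^*\in B_{X^*}$ such that $\operatorname{diam}T(x^*,\delta)>1/n$ for all $\delta>0$. Define
$$p_n(x)=\max\Big\{\tfrac12\|x\|,\ \sup_{x^*\in F_n}x^*(x)\Big\}.$$

Given $x$ with $\|x\|=1$, choose $\delta>0$ such that $y\in B_X$ and $\|x+y\|>2-2\delta$ imply $\|x-y\|\le1/(2n)$. If $x^*\in B_{X^*}$ and $x^*(x)>1-\delta$, then $\operatorname{diam}T(x^*,\delta)\le1/n$, so $x^*\notin F_n$. Hence $p_n(x)<1$.

If $x^*\in B_{X^*}$ is dominated by no $p_n$, then it lies in no $F_n$. Every sequence in $B_X$ with $x^*(y_k)\to1$ is then Cauchy. So $(p_n)$ is a norm scale.

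For the converse we may assume that the norm itself has a norm scale. Let $\|x\|=\|x^*\|=x^*(x)=1$ and $\varepsilon>0$. Suppose that no $T(x^*,1/k)$ is covered by finitely many sets of diameter at most $\varepsilon$. Then we can choose $y_k\in T(x^*,1/k)$ at mutual distances at least $\varepsilon/2$, contrary to (S2). Hence Theorem 2.1 applies. □

The next lemma places a gauge with a scale between two given gauges. No uniform gap between them is assumed. This matters because distinct level surfaces of a continuous quasi-convex function may be at distance zero, as in the proof of [3, Theorem 4.3].

**Lemma 3.4.** *Suppose that a gauge $p$ has a $\tau$-scale, and let $w<u$ be gauges. Then there is a gauge $r$ with a $\tau$-scale such that $w<r<u$. If $p$ is rotund, then $r$ can be taken rotund.*

**Proof.** Multiplying $p$ and its scale $(p_n)$ by a constant, we may assume $p\le w$. For $a\in[0,\frac12]$ and a gauge $s\le p$, consider the gauge
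$$R_a(s)=(1-a-a^2)w+au+a^2s=w+a(u-w)-a^2(w-s).$$
Define the gauges
$$r=\max_{0\le a\le1/2}R_a(p),\qquad r_n=\max_{0\le a\le1/2}R_a(p_n).$$
Clearly $r_n\le r_{n+1}$.

At any $x\ne0$, the derivative of $R_a(s)(x)$ at $a=0$ is $u(x)-w(x)>0$. So these maxima exceed $w(x)$ and are attained only at positive values of $a$. It follows that
$$w<r_n<r\le\tfrac12(w+u)<u.$$

Let $x^*\le r$. The function $(a,x)\mapsto R_a(p)(x)-x^*(x)$ is concave and continuous in $a$ on a compact interval, and convex in $x$. By Fan's minimax theorem [9], there is a single $a$ with $x^*\le R_a(p)$.

If $a=0$, then $x^*\le w\le r_1$. If $a>0$, Lemma 3.2 shows that either $x^*\le R_a(p_n)\le r_n$ for some $n$, or $x^*$ is $\tau$-compact for $R_a(p)$. In the latter case it is $\tau$-compact for $r$, because $0\le R_a(p)-x^*\le r-x^*$. Thus $(r_n)$ is a $\tau$-scale for $r$.

Finally, let $p$ be rotund, and let $y,z$ not lie on a common ray. If $y+z\ne0$, then for some $a>0$,
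$$r(y+z)=R_a(p)(y+z)<R_a(p)(y)+R_a(p)(z)\le r(y)+r(z).$$
The case $y+z=0$ is trivial. □

We now turn one scale into a continuum of gauges, using binary digits as in the Cantor function.

**Lemma 3.5.** *Let $r$ be a gauge with a $\tau$-scale, and let $w<r$ be a gauge. There are gauges $q_t$, $0\le t<1$, rotund if $r$ is rotund, with the following properties.*

(a) *$w<q_s<q_t\le r$ whenever $t<s$.*

(b) *$q_s/q_t\to1$ uniformly on $X\setminus\{0\}$ as $s\downarrow t$. The same holds as $s\uparrow t$ if $t$ is not a dyadic rational.*

(c) *If $x^*\le q_t$, then either $x^*\le q_s$ for some $s>t$, or $x^*$ is $\tau$-compact for $q_t$.*

**Proof.** By (S3), $r$ has a $\tau$-scale $(r_n)$ with $r_n\ge w$. Put $e_n=r-r_n$, so that $e_1\ge e_2\ge\cdots$ and $e_n>0$ off the origin. Write $t=\sum_{n\ge1}t_n2^{-n}$, where $t_n\in\{0,1\}$ and infinitely many digits are $0$. Define
$$q_t=r-\sum_{n\ge1}2^{-n-1}t_ne_n=\frac r2+\sum_{n\ge1}2^{-n-1}\big(t_nr_n+(1-t_n)r\big).\tag{1}$$
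The second expression shows that $q_t$ is a gauge, that it is rotund if $r$ is, and that $w<q_t\le r$.

(a) Let $t<s$, and let $m$ be the first place where their digits differ, so that $s_m=1$ and $t_m=0$. Off the origin,
$$q_t-q_s\ge e_m\Big(2^{-m-1}-\sum_{n>m}2^{-n-1}t_n\Big)>0.$$

(b) If $s$ and $t$ have the same first $n$ digits, then
$$|q_t-q_s|\le2^{-n-1}e_n\le2^{-n}q_t.\tag{2}$$
This applies to all $s>t$ close enough to $t$. If $t$ is not dyadic, it also applies to all $s<t$ close enough to $t$.

(c) Let $x^*\le q_t$ fail to be $\tau$-compact for $q_t$. Lemma 3.2, applied to the second expression in (1), gives $x^*\le q_t-e_n/2$ for some $n$. By (2), $x^*\le q_s$ for all $s>t$ close enough to $t$. □

**Theorem 3.6.** *Suppose that some gauge on $X$ has a weak scale (resp. a norm scale). For every $f\in Q(X)$ and $\varepsilon>0$ there is a universally solvable (resp. universally well-set) $g\in Q(X)$ with $|f-g|\le\varepsilon$ on $X$.*

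**Proof.** Let $m=\inf f$. After a translation we may assume $f(0)<m+\varepsilon$. For $j\ge1$ let $u_j$ be the gauge of the body $C_j=\operatorname{lev}(f,m+j\varepsilon)$. Continuity of $f$ gives $C_j\subseteq\operatorname{int}C_{j+1}$, that is, $u_{j+1}<u_j$.

By Lemma 3.4 there is a gauge with a $\tau$-scale strictly between $u_{j+1}$ and $u_j$. Apply Lemma 3.5 to it with $w=u_{j+1}$, and index the resulting gauges by $[j,j+1)$. We obtain a strictly decreasing family $(q_t)_{t\ge1}$ that satisfies (b) and (c) of that lemma, and
$$u_{j+1}<q_t<u_j\qquad(j\le t<j+1).$$
Define
$$h(x)=\inf\{t\ge1:q_t(x)\le1\},\qquad g=m+\varepsilon h.$$

The function $h$ is finite because the sets $C_j$ cover $X$. By (b), $\operatorname{lev}(h,t)=B_{q_t}$ for $t\ge1$. By strict monotonicity,
$$\{h<t\}=\bigcup_{1\le s<t}\{q_s<1\},$$
which is open. Hence $g\in Q(X)$.

If $j\le h(x)<j+1$, then $x\in C_{j+1}$, so $f(x)\le g(x)+\varepsilon$. If $j$ is the least index with $x\in C_j$, then $h(x)\le j$, so $g(x)\le m+j\varepsilon\le f(x)+\varepsilon$.

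Now let $A\in CC(X)$, put $t=v(h,A)$, and let $(x_k)$ be a minimizing sequence for $(h,A)$. It is bounded, and (b) gives $\limsup q_t(x_k)\le1$. Note that $S(h,A)=A\cap B_{q_t}$.

*Case 1: $q_t(a)<1$ for some $a\in A$.* Then $a$ is a minimizer. For each fixed $\lambda\in(0,1)$, the point $(1-\lambda)x_k+\lambda a$ belongs to $A\cap B_{q_t}$ for large $k$. Therefore $d(x_k,S(h,A))\to0$.

*Case 2: $q_t\ge1$ on $A$.* Choose $x^*\le q_t$ with $x^*\ge1$ on $A$. For each $s>t$ the set $A$ meets $\{q_s<1\}$, so $x^*\not\le q_s$. By (c), $x^*$ is $\tau$-compact for $q_t$. Moreover,
$$0\le q_t(x_k)-x^*(x_k)\le q_t(x_k)-1\to0.$$
Thus every subsequence of $(x_k)$ has a further $\tau$-convergent subsequence. Its limit lies in $A\cap B_{q_t}$, because $A$ is weakly closed and $q_t$ is weakly lower semicontinuous. So minimizers exist, and the problem is well-set when $\tau$ is the norm topology. □

## 4. Existence of Minimizers and Well-Set Problems

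We first recover a scale from a single sublevel set. The device of pushing a maximizing sequence slightly off a body is in the spirit of Rolewicz's work on the drop property [17].

**Lemma 4.1.** *Let $B$ be a body with $0\in\operatorname{int}B$, and let $U_1\supseteq U_2\supseteq\cdots$ be bounded open convex sets containing $B$. Let $p$ and $p_n$ be the gauges of $B$ and $U_n$. Suppose that every $A\in CC(X)$ which meets all the $U_n$ also meets $B$. Then $(p_n)$ is a weak scale for $p$.*

*If moreover $B=\operatorname{lev}(f,t)$ and $U_n=\{f<t+1/n\}$ for a universally well-set $f\in Q(X)$, then $(p_n)$ is a norm scale.*

**Proof.** Clearly $p_n\le p_{n+1}<p$. Let $x^*\le p$ be dominated by no $p_n$, and choose $z_n\in U_n$ with $x^*(z_n)>1$. Let $y_k\in B$ satisfy $x^*(y_k)\to1$. Choose $k(1)<k(2)<\cdots$ so that the points
$$a_n=\Big(1-\frac1n\Big)y_{k(n)}+\frac1nz_n$$
satisfy $x^*(a_n)>1$. Then $a_n\in U_n$ and $\|a_n-y_{k(n)}\|\to0$. By (S1), it suffices to find a convergent subsequence of $(a_n)$ in the appropriate topology.

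Let $(b_n)$ be any subsequence of $(a_n)$, and put $A=\overline{\operatorname{conv}}\{b_n:n\ge1\}$. This set meets every $U_n$. We claim that
$$\emptyset\ne A\cap B\subseteq\bigcap_N\overline{\operatorname{conv}}\{b_n:n>N\}.\tag{3}$$
The set $A\cap B$ is nonempty by hypothesis. If $x\in A\cap B$, then $x^*(x)=1$, since $x^*\le1$ on $B$ and $x^*\ge1$ on $A$.

Fix $N$ and let $\gamma=\min_{n\le N}x^*(b_n)-1>0$. A convex combination of the $b_n$ that gives total weight $\lambda$ to $b_1,\dots,b_N$ has $x^*$-value at least $1+\lambda\gamma$. Hence these weights tend to $0$ along any sequence of convex combinations converging to $x$. As $(b_n)$ is bounded, (3) follows.

By Lemma 2.2, some subsequence $(b_n)$ of $(a_n)$ converges weakly to a point $b$. This proves the first assertion.

For the second, take $A$ as above for this subsequence. By (3), $A\cap B=\{b\}$. The open set $\{f<t\}$ lies in $\operatorname{int}B\subseteq\{x^*<1\}$, so it misses $A$. Consequently $v(f,A)=t$ and $S(f,A)=\{b\}$. Since $b_n\in U_n$, the sequence $(b_n)$ is minimizing, and therefore $\|b_n-b\|\to0$. □

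If $f\in Q(X)$ is universally solvable and $t>\min f$, then the hypothesis of the lemma holds, after a translation, for $B=\operatorname{lev}(f,t)$ and $U_n=\{f<t+1/n\}$. Indeed, a set $A\in CC(X)$ meeting every $U_n$ has $v(f,A)\le t$, and its minimizers lie in $B$.

We can now prove the main result.

**Theorem 4.2.** *The following are equivalent for a Banach space $X$.*

(i) *$X$ has an equivalent LUR norm.*

(ii) *For every $f\in Q(X)$ and $\varepsilon>0$ there is $g\in Q(X)$ such that $|f-g|\le\varepsilon$ on $X$ and $(g,A)$ is well-set for every $A\in CC(X)$.*

(iii) *There is $g\in Q(X)$ such that $(g,A)$ is well-set for every $A\in CC(X)$.*

**Proof.** (i) ⇒ (ii): Combine Lemma 3.3 and Theorem 3.6.

(ii) ⇒ (iii): Take $f=\|\cdot\|$.

(iii) ⇒ (i): By Lemma 4.1, a translate of a sublevel set of $g$ has a gauge with a norm scale. Apply Lemma 3.3. □

Note that (iii) involves neither strict convexity nor uniqueness of minimizers.

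We turn to existence alone. For a given norm, let $NA_1$ be the set of norm-one functionals that attain their norm. The topological nature of this set is studied in [5].

**Theorem 4.3.** *The following are equivalent for a Banach space $X$.*

(i) *Some $g\in Q(X)$ is universally solvable.*

(ii) *Every $f\in Q(X)$ is a uniform limit of universally solvable members of $Q(X)$.*

(iii) *There are a body $B$ and open convex sets $U_n\supseteq B$, $n\in\mathbb N$, such that every $A\in CC(X)$ disjoint from $B$ is disjoint from some $U_n$.*

(iv) *For some equivalent norm, $NA_1$ is a weak\* $G_\delta$ subset of $B_{X^*}$, and for each $x^*\in NA_1$ every sequence $(y_k)$ in $B_X$ with $x^*(y_k)\to1$ has a weakly convergent subsequence.*

(v) *Some gauge on $X$ has a weak scale.*

**Proof.** (ii) ⇒ (i) is clear, and (i) ⇒ (iii) was observed after Lemma 4.1.

(iii) ⇒ (v): By taking intersections we may assume that the $U_n$ are bounded and decreasing. Translate and apply Lemma 4.1.

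(v) ⇒ (ii): This is Theorem 3.6.

(v) ⇒ (iv): By Lemma 3.2 and (S3), we may assume that the norm has a weak scale $(p_n)$ with $p_n\ge\frac n{n+1}\|\cdot\|$. The sets
$$G_n=\{x^*\in B_{X^*}:x^*\not\le p_n\}$$
are relatively weak* open and contain $NA_1$. Every $x^*\in\bigcap G_n$ has norm one and is weakly compact for the norm, so it attains its norm. Thus $NA_1=\bigcap G_n$, and (iv) follows from (S1).

(iv) ⇒ (v): Write $B_{X^*}\setminus NA_1=\bigcup F_n$, with $F_n$ weak* compact and increasing. Put
$$p_n(x)=\max\Big\{\tfrac12\|x\|,\ \sup_{x^*\in F_n}x^*(x)\Big\}.$$
The supremum is attained when $F_n\neq\emptyset$, and $F_n$ misses $NA_1$. Hence $p_n<\|\cdot\|$. A functional in $B_{X^*}$ dominated by no $p_n$ lies in $NA_1$, so $(p_n)$ is a weak scale. □

Condition (iii) should be compared with the separation condition in [3, Theorem 3.2 and Corollary 3.5], which uses the uniform enlargements $U_n=\{x:d(x,B)<1/n\}$. With that choice, (iii) forces reflexivity by James' theorem. Allowing arbitrary convex neighbourhoods admits every LUR renormable space.

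**Corollary 4.4.**

(a) *If $X$ contains an isomorphic copy of $\ell_\infty$, then no member of $Q(X)$ is universally solvable.*

(b) *Suppose that $X$ has an equivalent Kadec-Klee norm, or is a $\sigma$-Dedekind complete Banach lattice. Then $Q(X)$ has a universally solvable member if and only if $X$ has an equivalent LUR norm. In the lattice case this happens exactly when the norm is order continuous.*

**Proof.** (a) We adapt the classical argument that $\ell_\infty$ has no equivalent LUR norm (see [6, Section II.7]). Suppose that $\ell_\infty\subseteq X$ and that a gauge $p$ on $X$ has a weak scale.

Let $N\subseteq\mathbb N$ be infinite and let $x\in B_{\ell_\infty}$ vanish on $N$. Denote by $E(x,N)$ the set of $y\in B_{\ell_\infty}$ that agree with $x$ off $N$ and vanish on an infinite subset of $N$.

Start with $x_1=0$ and $N_1=\mathbb N$. Given $x_n$ and $N_n$, put $k_n=\min N_n$. Choose $x_{n+1}\in E(x_n,N_n\setminus\{k_n\})$ at which $p$ is within $1/n$ of its supremum over that set. Then choose an infinite set $N_{n+1}\subseteq N_n\setminus\{k_n\}$ on which $x_{n+1}$ vanishes.

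The set $E(x_{n+1},N_{n+1})$ is contained in $E(x_n,N_n\setminus\{k_n\})$ and is symmetric about $x_{n+1}$. By convexity, $|p-p(x_{n+1})|\le1/n$ on it.

The $x_n$ converge coordinatewise to a point $x$ that agrees with $x_n$ off $N_n$ and vanishes at every $k_n$. Let $z_n$ be the indicator of $\{k_{2m}:m\ge n\}$. Then $x$ and $x\pm z_n$ belong to $E(x_n,N_n)$, so $p(x\pm z_n)\to p(x)$. In particular $x\ne0$.

Choose $x^*\le p$ with $x^*(x)=p(x)$. Since $\pm x^*(z_n)\le p(x\pm z_n)-p(x)$, we get $(p-x^*)(x+z_n)\to0$. By (S2), a subsequence of $(z_n)$ converges weakly, necessarily to $0$. But the limit along a free ultrafilter containing $\{k_{2m}:m\ge1\}$ is a functional equal to $1$ at every $z_n$. This contradiction and Theorem 4.3 prove (a).

(b) An equivalent LUR norm is sufficient by Theorem 4.2. Conversely, suppose that a universally solvable function exists, so that some gauge has a weak scale. If $X$ has an equivalent Kadec-Klee norm, Lemmas 3.2 and 3.3 give an equivalent LUR norm.

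A $\sigma$-Dedekind complete Banach lattice that does not contain $\ell_\infty$ has order continuous norm [14, Propositions 1.a.7 and 1.a.8]. Every Banach lattice with order continuous norm has an equivalent LUR norm [4]. Together with (a), these facts settle the lattice case. □

Thus $c_0$, $C[0,1]$ and all the spaces $L_1(\mu)$ carry universally well-set members of $Q(X)$, whereas $L_\infty[0,1]$ carries no universally solvable one.

The absence of $\ell_\infty$ is not sufficient in general. Haydon [12] constructed a tree $\Upsilon$ such that the Asplund space $C_0(\Upsilon)$ has an equivalent Kadec norm but no equivalent rotund norm. By (b), this space has no universally solvable member of $Q(X)$.

We do not know whether the conditions of Theorem 4.3 always imply LUR renormability. A counterexample could have no equivalent Kadec-Klee norm.

## 5. Continuity of the Value Function

Existence of solutions on all constraint sets already forces a certain amount of stability.

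**Theorem 5.1.** *Let $f\in Q(X)$ be universally solvable, let $A\in CC(X)$ and put $t=v(f,A)$. If $t=\min f$, or if $A$ misses the interior of $\operatorname{lev}(f,t)$, then $v(f,\cdot)$ is continuous at $A$ in the slice topology.*

**Proof.** If $A_i\to A$, then $d(x,A_i)\to0$ for each $x\in A$. So $v(f,\cdot)$ is upper semicontinuous (see [20, Theorem 3.3]). This settles the case $t=\min f$.

Let $t>\min f$ and assume $f(0)<t$. By Lemma 4.1, the gauge $p$ of $\operatorname{lev}(f,t)$ has a weak scale. Choose $x^*\le p$ with $x^*\ge1$ on $A$. At a minimizer $x$ of $(f,A)$ we have $x^*(x)=p(x)=1$, so $x^*$ is weakly compact for $p$ by (S2).

Let $\min f\le s<t$ and $C=\operatorname{lev}(f,s)$. If $\sup_Cx^*=1$, a maximizing sequence in $C$ has a weak cluster point $y\in C$ with $x^*(y)=1$. This is impossible, because $C\subseteq\{p<1\}$. Hence $d(A,C)>0$.

If $A_i\to A$, then eventually $A_i\cap C=\emptyset$, and so $v(f,A_i)\ge s$. □

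For the approximating functions of Section 3, the solutions are stable as well.

**Theorem 5.2.** *Let $X$ have an equivalent LUR norm, and let $f\in Q(X)$ and $\varepsilon>0$. There are a universally well-set $g\in Q(X)$ with $|f-g|\le\varepsilon$ and a countable set $D\subseteq\mathbb R$ with the following property. Whenever $A\in CC(X)$ and $v(g,A)\notin D$,*

(i) *$(g,A)$ has exactly one solution $x$;*

(ii) *if $A_i\to A$ in the slice topology and $x_i\in S(g,A_i)$, then $v(g,A_i)\to v(g,A)$ and $\|x_i-x\|\to0$.*

**Proof.** Carry out the proof of Theorem 3.6 starting from an LUR norm, and keep its notation. All the gauges $q_t$ are then rotund. Let
$$D=\{m+\varepsilon t:t\ge1\text{ a dyadic rational}\},$$
and suppose that $t=v(h,A)$ is not dyadic.

If $q_t(a)<1$ for some $a\in A$, then Lemma 3.5(b) gives $q_s(a)<1$ for some $s\in[1,t)$, contrary to $v(h,A)=t$. So Case 2 occurs. Theorem 5.1 therefore gives the continuity of the value at $A$.

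Let $x^*$ be the functional from Case 2. By rotundity there is only one point $x$ with $q_t(x)=x^*(x)=1$. Every solution satisfies these equalities, which proves (i).

Let $\eta>0$. Since $x^*$ is norm compact for $q_t$, there is $\delta\in(0,1)$ such that
$$q_t(y)\le1+\delta\ \text{ and }\ x^*(y)\ge1-\delta\quad\Longrightarrow\quad\|y-x\|\le\eta.$$
As $h(x_i)\to t$, Lemma 3.5(b) shows that eventually $q_t(x_i)\le1+\delta$. The set
$$\{y:q_t(y)\le1+\delta,\ x^*(y)\le1-\delta\}$$
belongs to $CCB(X)$ and is at positive distance from $A$, so it eventually misses $A_i$. Hence eventually $\|x_i-x\|\le\eta$. □

The set $D$ is a small set of values; we do not claim that constraint sets with these values are rare. The next result shows that the exceptional values cannot be dispensed with in a nonreflexive space. It also shows that any one universally solvable function can replace the whole class of objectives in [3, Theorem 4.3].

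**Theorem 5.3.** *Let $f\in Q(X)$ be universally solvable. The following are equivalent.*

(i) *$X$ is reflexive.*

(ii) *$v(f,\cdot)$ is continuous on $CC(X)$ in the slice topology.*

(iii) *$v(f,\cdot)$ is continuous on $CC(X)$ in the Attouch-Wets topology.*

**Proof.** (i) ⇒ (ii) is contained in [3, Theorem 4.3], and (ii) ⇒ (iii) follows by comparing the topologies.

(iii) ⇒ (i): Fix $t>\min f$ and let $B=\operatorname{lev}(f,t)$. Given $x^*\ne0$, put $c=\sup_Bx^*$. The half-spaces $H_n=\{x^*\ge c-1/n\}$ meet $B$ and converge to $H=\{x^*\ge c\}$ in the Attouch-Wets topology. Hence $v(f,H)\le t$, and a minimizer of $(f,H)$ is a point of $B$ at which $x^*$ equals $c$.

Thus every functional attains its supremum on $B$. By James' theorem [13], $B$ is weakly compact. It has nonempty interior, so $X$ is reflexive. □

**Corollary 5.4.** *If some universally solvable $f\in Q(X)$ has no local minimizers other than global ones, then $X$ is reflexive.*

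**Proof.** Let $A\in CC(X)$ with $t=v(f,A)>\min f$. Suppose that $A$ contains a point $a\in\operatorname{int}\operatorname{lev}(f,t)$. Choose $z$ with $f(z)<t$, and $\lambda>0$ so small that $b=a+\lambda(a-z)$ is still an interior point of $\operatorname{lev}(f,t)$.

If $b$ were in the closure of the open convex set $\{f<t\}$, then $a$ would belong to that set, contrary to $v(f,A)=t$. Hence $f=t$ near $b$, and $b$ is a local minimizer that is not global.

This contradiction shows that Theorem 5.1 applies at every $A\in CC(X)$. Theorem 5.3 completes the proof. □

The corollary covers convex and strictly quasi-convex objectives. It shows that in a nonreflexive space the flat steps produced by Lemma 3.5 are unavoidable.
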